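# The Price of Strong Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is strongly asymptotically optimal if the value of its policy converges to the optimal value with probability 1. Cohen, Catt and Hutter achieve this in all computable environments with an agent that never commits to finishing an exploratory expedition. We ask how much regret the guarantee itself forces on an agent, and answer the question for geometric discounting. In a class of only two environments, it can raise regret from an arbitrarily slowly growing function to nearly $\sqrt T$. That is the worst case: we construct an agent that is strongly asymptotically optimal and has regret $O(\sqrt T)$ in every computable environment. There is a price in finite Markov decision processes too, since no strongly asymptotically optimal agent has logarithmic regret in all of them. We characterize the communicating processes in which logarithmic regret remains possible, and give one agent that attains it in every such process.

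## 1 Introduction

> *"He who hesitates is lost."* (proverb)

The agent Inq of Cohen, Catt and Hutter [2019] hesitates by design. At every step of an exploratory expedition, it tosses a coin to decide whether to continue. Its authors acknowledge that this looks wasteful, and explain that an agent which kept committing to expeditions would keep having moments of low value. Hesitation makes Inq *strongly asymptotically optimal*: the difference between the optimal value and its own tends to 0 almost surely.

Is anything lost? The sum of these differences is the agent's *regret*. One might hope that a better agent could have both almost sure convergence and the smallest possible order of regret. We show that this is false, and determine the loss.

| Environments | Regret attainable without the guarantee | Regret with it |
|---|---|---|
| Any countable class | | $O(\sqrt T)$ is attainable |
| A certain class of two | $O(f(T))$ | not $O(\sqrt T/f(T))$ |
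| MDPs with a secure home | $O(\log T)$ | $O(\log T)$ is attainable |
| MDPs without one | $O(\log T)$ | $\omega(\log T)$, but $O(f(T)\log T)$ is attainable |

Here $f$ grows as slowly as we like. The last two rows concern agents with subpolynomial regret in all communicating Markov decision processes (MDPs). Secure homes are defined in Section 5, and can be found with graph computations and dynamic programming.

For general environments, Lattimore and Hutter [2011] ruled out deterministic strongly asymptotically optimal agents. Lattimore, Hutter and Sunehag [2013] bounded the number of $\varepsilon$-suboptimal timesteps for finite and compact classes. Leike et al. [2016] proved that Thompson sampling converges in mean, which gives regret $o(T)$. Kim and Lee [2026] gave a model-free agent that is asymptotically $\varepsilon$-optimal. We know of no earlier regret rate for an agent that is strongly asymptotically optimal in all computable environments.

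For MDPs, logarithmic regret is known under discounting [Yang et al., 2021], and the best constant is known for average reward [Boone and Maillard, 2025; Boone, 2025]. Two works are closest to our question. Liu et al. [2024] show that last-iterate and cumulative guarantees are nearly compatible in bandits and episodic MDPs. They allow a fixed failure probability and measure value only at the start of an episode, so their agent may commit within an episode. Al Marjani et al. [2021] use a chain of states to show that the forced exploration in their sampling rule must decay slowly. Our lower bounds apply to every exploration rule and assume no rate of convergence.

Section 2 fixes notation and Section 3 defines our agent. Section 4 treats general environments and Section 5 treats MDPs. Appendix A lists the main symbols, Appendix B proves the lemmas, and Appendix C gives the agent for MDPs.

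## 2 Notation

We use the setting of Cohen et al. The action set $\mathcal A$ and observation set $\mathcal O$ are finite, and rewards lie in $[0,1]\cap\mathbb Q$. The history before time $t$ is $h_{<t}$. A policy $\pi(a\mid h)$ and an environment $\nu(or\mid ha)$ induce a measure $\mathrm P^\pi_\nu$ with expectation $\mathbb E^\pi_\nu$.

Fix $0<\gamma<1$. The value of a policy is
$$V^\pi_\nu(h_{<t}):=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,h_{<t}\Big]\in[0,1].$$
Let $V^*_\nu$ and $Q^*_\nu$ be the optimal value and action-value. The *gap* of an action is $g_\nu(h,a):=V^*_\nu(h)-Q^*_\nu(h,a)$. For a given policy, put
$$\Delta^\nu_t:=V^*_\nu(h_{<t})-V^\pi_\nu(h_{<t}),\qquad \bar g^\nu_t:=\sum_a\pi(a\mid h_{<t})\,g_\nu(h_{<t},a).$$
The policy is *strongly asymptotically optimal* in $\nu$ if $\Delta^\nu_t\to0$ with $\mathrm P^\pi_\nu$-probability 1. Its regret is
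$$\mathrm{Reg}_T(\nu):=\mathbb E^\pi_\nu\sum_{t\le T}\Delta^\nu_t.$$

The Bellman equation gives $\Delta^\nu_t=\bar g^\nu_t+\gamma\,\mathbb E^\pi_\nu[\Delta^\nu_{t+1}\mid h_{<t}]$. Writing $G_T(\nu):=\mathbb E^\pi_\nu\sum_{t\le T}\bar g^\nu_t$ and summing, we get
$$G_T(\nu)\le\mathrm{Reg}_T(\nu)\le\frac{G_T(\nu)+1}{1-\gamma}.\tag{1}$$

If uniformly bounded variables $W_t$ tend to 0 almost surely, then so does $\mathbb E[W_t\mid h_{<t}]$ [Blackwell and Dubins, 1962, Theorem 2]. Taking $W_t=\sum_k\gamma^k\bar g^\nu_{t+k}$ shows that
$$\Delta^\nu_t\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\bar g^\nu_t\to0\ \text{ a.s.}\tag{2}$$

Finally, $\mathcal M=\{\nu_1,\nu_2,\dots\}$ is a countable class, such as the class of all computable environments. It carries a positive prior $w$ with Bayes mixture $\xi$. We regard $\xi$ as an environment, and note that $\mathrm P^\pi_\mu\le\mathrm P^\pi_\xi/w(\mu)$ for $\mu\in\mathcal M$.

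## 3 Hesitant Reinforcement Learner

Our agent, Hes, takes advice from environments that promise more value than the mixture does. It penalizes those whose predictions have often differed from the mixture's. Optimism tempered by a measure of fit goes back to Kumar and Becker [1982].

Let $\delta_i(h,a)$ be the total variation distance between $\nu_i(\cdot\mid ha)$ and $\xi(\cdot\mid ha)$, and let $\delta_{i,t}:=\delta_i(h_{<t},a_t)$.

**Definition 1.** The *counter* and the *promise* of index $i$ at time $t$ are
$$c_{i,t}:=i+\sum_{k<t}\delta_{i,k}^2,\qquad x_{i,t}:=\max\Big\{0,\ V^*_{\nu_i}(h_{<t})-V^*_\xi(h_{<t})-\frac{c_{i,t}^3}{\sqrt t}\Big\}.$$
The index is *active* if $x_{i,t}>0$. Its *advice* $a_{i,t}$ is a $\nu_i$-optimal action, and its *cost* is $\kappa_{i,t}:=g_\xi(h_{<t},a_{i,t})$.

An active index satisfies $i\le c_{i,t}<t^{1/6}$, so only finitely many are active at once. Let $U_t:=\max_ix_{i,t}$. If $U_t>0$, the least maximizer $j_t$ is the *leader*.

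Hes follows the leader readily when its advice is cheap, and rarely when it is expensive.

**Definition 2.** Let $\theta_t:=1/\ln(t+7)$. Hes *hesitates* at time $t$ if there is a leader and its cost exceeds $\theta_t$. For active $i$, define
$$\rho_{i,t}:=\frac{1-\gamma}{4c_{i,t}^3}+\begin{cases}\theta_t&\text{if $i=j_t$ and Hes hesitates,}\\ (1+\gamma)/2&\text{if $i=j_t$ and Hes does not hesitate,}\\0&\text{otherwise.}\end{cases}$$

These numbers sum to at most 1, because $\sum_i i^{-3}<2$ and $\theta_t<1/2$.

> **Algorithm 1: Hes at time $t$**
> 1. Select each active index $i$ with probability $\rho_{i,t}$, and no index with the remaining probability.
> 2. If $i$ was selected, play $a_{i,t}$. Otherwise play a $\xi$-optimal action.

Like Inq, Hes is a mathematical construction, and we make no claim that it is computable.

## 4 The Price in General Environments

**Theorem 3 (Upper Bound).** Hes is strongly asymptotically optimal in every $\mu=\nu_i\in\mathcal M$. For a constant $C_\gamma$ depending only on $\gamma$, and all $T$,
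$$\mathrm{Reg}_T(\mu)\le C_\gamma\big(i^3+1/w(\mu)\big)\sqrt T.$$

**Theorem 4 (Lower Bound).** Let $f:\mathbb N\to\mathbb N_{\ge1}$ be computable, nondecreasing and unbounded. There are computable environments $\mu_0,\mu_1$, with binary actions, observations and rewards, such that:

1. some deterministic policy has regret $O(f(T))$ in both;
2. every policy that is strongly asymptotically optimal in $\mu_0$ satisfies
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\mu_0)+\mathrm{Reg}_T(\mu_1)}{\sqrt T/f(T)}=\infty.$$

We begin with Theorem 3. In Lemmas 5–8 the policy is Hes, and we omit it from $\mathrm P$ and $\mathbb E$.

The first lemma says that following advice either tests the adviser or multiplies its promise by $1/\gamma$. Any cost paid is added to the promise.

**Lemma 5.** If $i$ is active at time $t$, then
$$x_{i,t}+\kappa_{i,t}\le\gamma\,\mathbb E_\xi[x_{i,t+1}\mid h_{<t}a_{i,t}]+8\,\delta_i(h_{<t},a_{i,t})-(1-\gamma)\frac{c_{i,t}^3}{\sqrt t}.$$

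Promises cannot exceed 1. So a large promise or a large cost means that a test is only a few steps away, where even a hesitant agent will reach it.

**Lemma 6.** For each $i$, with $\mathrm P_\xi$-probability 1, either $c_{i,t}\to\infty$ or $(x_{i,t}+\kappa_{i,t})\mathbf 1[x_{i,t}>0]\to0$. The number $H_T$ of hesitations up to time $T$ satisfies $\mathbb E_\xi H_T\le T^{1/3+o(1)}$, where the $o(1)$ depends only on $\gamma$.

The rest of the time, the leader is followed with probability greater than $\gamma$. This is enough to test small, distant promises efficiently.

**Lemma 7.** $\mathbb E_\xi\sum_{t\le T}(\bar g^\xi_t+U_t)=O(\sqrt T)$, with a constant depending only on $\gamma$.

The counter of the true environment stays small. This is a version of the exponential Hellinger bound of Hutter and Muchnik [2007].

**Lemma 8.** If $\mu=\nu_i$, then $\mathbb E_\mu\exp\big(\tfrac12\sum_t\delta_{i,t}^2\big)\le w(\mu)^{-1/2}$.

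*Proof of Theorem 3.* Let $\pi$ be Hes and $c_{i,\infty}:=\lim_tc_{i,t}$. Evaluating all values at $h_{<t}$,
$$\begin{aligned}
\Delta^\mu_t&=(V^*_\mu-V^*_\xi)+\Delta^\xi_t+(V^\pi_\xi-V^\pi_\mu)\\
&\overset{(a)}\le x_{i,t}+\frac{c_{i,\infty}^3}{\sqrt t}+\Delta^\xi_t+(V^\pi_\xi-V^\pi_\mu)\\
&\overset{(b)}\le x_{i,t}+\frac{c_{i,\infty}^3}{\sqrt t}+\Delta^\xi_t+\mathbb E_\mu\Big[\sum_{k\ge0}\gamma^k\delta_{i,t+k}\,\Big|\,h_{<t}\Big].
\end{aligned}\tag{3}$$
Step (a) is Definition 1. For (b), the quantity $(1-\gamma)r_t+\gamma V^\pi_\xi(h_{<t+1})$ lies in $[0,1]$. Given $a_t$, its expectations under $\xi$ and $\mu$ therefore differ by at most $\delta_{i,t}$. Hence
$$(V^\pi_\xi-V^\pi_\mu)(h_{<t})\le\mathbb E_\mu\big[\delta_{i,t}+\gamma(V^\pi_\xi-V^\pi_\mu)(h_{<t+1})\mid h_{<t}\big],$$
and we iterate.

*Convergence.* By Lemma 8, $c_{i,\infty}<\infty$ and $\delta_{i,t}\to0$ with $\mathrm P_\mu$-probability 1. So the second term of (3) tends to 0, the first does so by Lemma 6, and the fourth does so by the theorem of Blackwell and Dubins. For the third, Definition 2 gives
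$$\bar g^\xi_t\le\theta_t+\sum_j\frac{\kappa_{j,t}\mathbf 1[x_{j,t}>0]}{c_{j,t}^3}.$$
The $j$th summand is at most $j^{-3}$ and tends to 0 by Lemma 6. Thus $\bar g^\xi_t\to0$, and (2) gives $\Delta^\xi_t\to0$. This holds almost surely under $\mathrm P_\xi$, and so under $\mathrm P_\mu$.

*Regret.* Sum (3) over $t\le T$ and take $\mathbb E_\mu$. The first and third terms contribute $O(\sqrt T/w(\mu))$, by Lemma 7 and (1). The second contributes $O((i^3+w(\mu)^{-1/2})\sqrt T)$, by Lemma 8. The fourth contributes $O(w(\mu)^{-1/4}\sqrt T)$, by Lemma 8 and Cauchy–Schwarz. ∎

For the lower bound, we place a hint at the end of a corridor of bad actions. Lattimore and Hutter [2011] hid rewards behind such corridors. Ours hides only information, so an informed agent would never enter it.

*Proof of Theorem 4.* Choose computable integers $m_k$ with $m_1\ge2$, $m_{k+1}\ge2m_k$ and $f(m_k^2)\ge(k+1)^2$. Put $n_k:=m_k^2$ and $\epsilon_k:=1/(4km_k)$. Stage $k$ of $\mu_b$ has two parts.

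- The *corridor* lasts $k$ steps. Action 0 pays 1 and action 1 pays 0. The agent *completes* the corridor by playing 1 at all $k$ steps. In that case the last observation is a hint, equal to $b$ with probability $1-1/n_k$.
- The *trial* lasts $n_k$ steps. Action $b$ pays 1 with probability $\frac12+\epsilon_k$, and the other action with probability $\frac12-\epsilon_k$.

All other observations are 0. Stage $k$ ends at a time $T_k\in[n_k,3n_k]$. Actions do not affect later reward distributions, so each gap is $1-\gamma$ times the immediate loss in expected reward. By (1), regret here is comparable to the ordinary undiscounted loss of reward.

The policy that completes every corridor and obeys its hint loses at most $k+1$ in expectation during stage $k$. At a time $T$ in stage $k\ge2$, its regret is $O(k^2)$, while $f(T)\ge k^2$. This proves part 1.

Now let $\pi$ be strongly asymptotically optimal in $\mu_0$, and write $\mathrm P_b:=\mathrm P^\pi_{\mu_b}$. By (2), $\mathrm P_0$-almost surely, the probability that $\pi$ assigns to action 1 in corridors is eventually at most $1/2$. The probability of completing corridor $k$ with all $k$ action probabilities at most $1/2$ is at most $2^{-k}$. By Borel–Cantelli, only finitely many corridors are completed. So for some $k_0$, the event $\mathcal E$ that no corridor after stage $k_0$ is completed has $\mathrm P_0(\mathcal E)>0$.

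Let $\tilde{\mathrm P}$ be the law of $\pi$ in the environment with the rewards of $\mu_1$ and the hints of $\mu_0$. The chain rule gives
$$\mathrm{KL}(\mathrm P_0\,\|\,\tilde{\mathrm P})=O\Big(\sum_kn_k\epsilon_k^2\Big)<\infty,$$
so $\mathrm P_0\ll\tilde{\mathrm P}$. On $\mathcal E$, only the first $k_0$ hints can be seen, so there $\tilde{\mathrm P}\le(\prod_{k\le k_0}n_k)\,\mathrm P_1$. Hence $\mathrm P_0$ and $\mathrm P_1$ are not mutually singular. Consequently there is $\beta>0$ with $\mathrm P_0(A)+\mathrm P_1(A^c)\ge\beta$ for every event $A$.

Let $A$ be the event that action 1 is played in at least half of trial $k$. Then
$$G_{T_k}(\mu_0)+G_{T_k}(\mu_1)\ge\beta(1-\gamma)\epsilon_kn_k=\Omega(\sqrt{T_k}/k).$$
Since $f(T_k)\ge k^2$, part 2 follows. ∎

With $m_k=2^k$, the same proof gives regret $O(\log^2T)$ for the committed policy. Every strongly asymptotically optimal policy then has summed regret $\Omega(\sqrt T/\log T)$ at all large $T$.

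## 5 The Price in Markov Decision Processes

In a finite MDP, corridors cannot keep getting longer. We now show that a corridor of length two can already rule out logarithmic regret.

Let the observation be the next state, let rewards lie in $\{0,1\}$, and fix an initial state. Let $\mathcal C$ be the class of all such MDPs that have every mean reward below 1 and are *communicating*, meaning that every state can be reached from every other. This class is uncountable.

Fix $M\in\mathcal C$. A *pair* consists of a state and an action. Let $Z^*$ be the set of optimal pairs, and call the other pairs *mistakes*. An *end component* [de Alfaro, 1997] is a nonempty set of pairs whose transitions stay among its states and connect those states strongly. For a set $Y$ of pairs, $\mathrm{core}(Y)$ is the union of the end components contained in $Y$.

**Definition 9.**

- A state is *resting* if it is a state of $\mathrm{core}(Z^*)$.
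- Let $Y_1$ consist of $Z^*$ and all pairs at resting states. The *affordable* pairs are $F:=\mathrm{core}(Y_1)$.
- The MDP $M[F]$ is obtained from $M$ by replacing each pair outside $F$ with a self-loop that pays 1.
- A *home* is a minimal nonempty set of states that optimal actions never leave.
- The *margin* of a home is the smallest gap, measured in $M[F]$, of an $M$-mistake at that home. It is 1 if there is no such mistake. A home is *secure* if its margin is positive.

An agent can wait at a resting state for free, so it loses nothing by making a mistake there improbable. At any other state, each declined opportunity wastes the journey. A home is secure if it would remain optimal even if everything unaffordable were as good as possible.

**Theorem 10 (Dichotomy).**

1. Suppose $M\in\mathcal C$ has no secure home. Let $\pi$ be strongly asymptotically optimal in $M$, with regret $o(T^\alpha)$ for every $\alpha>0$ in every member of $\mathcal C$. Then $\mathrm{Reg}_T(M)/\log T\to\infty$.
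2. For every nondecreasing unbounded $f\ge1$, there is one policy that is strongly asymptotically optimal throughout $\mathcal C$, has regret $O(f(T)\log T)$ throughout $\mathcal C$, and has regret $O(\log T)$ in every member with a secure home.

The constants in this section depend on the MDP.

If every stationary policy induces an irreducible chain, as in a bandit, then all states are resting and $M[F]=M$. The guarantee then has no price in the order of regret.

For the other case, two states suffice. At state 0, one action stays with mean reward $1/2$, and the other moves to state 1 with mean reward $1/2-\gamma/8$. At state 1, both actions return to 0, with mean rewards $1/2$ and $1/4$. The only home is $\{0\}$. The last pair is unaffordable, so moving to state 1 is optimal in $M[F]$, and the home is insecure. Hence **no policy with logarithmic regret in all two-state, two-action MDPs is strongly asymptotically optimal in all of them**, however it randomizes.

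Part 2 is proved in Appendix C. For part 1, let $N_T(Y)$ count the plays of pairs in $Y$ up to time $T$, and let $K_T$ count the mistakes. The next lemma is a pathwise form of the flow constraints used by Al Marjani et al. [2021] and Boone and Maillard [2025].

**Lemma 11.** For every policy and every set $Y$ of pairs, almost surely
$$N_T(\mathrm{core}(Y)^c)=O\big(1+N_T(Y^c)\big).$$

**Lemma 12.** If $\pi$ is strongly asymptotically optimal in $M$, then almost surely $N_T(F^c)=o(K_T)+O(1)$.

*Proof of Theorem 10, part 1.* We change measure as Lai and Robbins [1985] do. Fix $L>0$ and put $\lambda:=1-e^{-1/(4L)}$. Obtain $M_\eta$ from $M$ by two changes:

- a pair outside $F$ loops and pays 1 with probability $1-\eta$, and otherwise behaves as in $M$;
- a mistake in $F$ has its reward overwritten by 1 with probability $\lambda$.

For $\eta>0$ we have $M_\eta\in\mathcal C$. Let $D:=V^*_{M_\eta}-V^*_M$.

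*For small $\eta>0$, $D$ is positive everywhere.* By continuity it suffices to treat $\eta=0$, where $V^*_{M_0}\ge V^*_{M[F]}\ge V^*_M$. Every home has a mistake $(s,a)$ that is optimal in $M[F]$. If it lies outside $F$, then $V^*_{M_0}(s)=1>V^*_M(s)$. If it lies in $F$, its mean reward has strictly increased. Either way $D(s)>0$.

Next suppose that $D(s)=0$ and $(s,a)\in Z^*$. Then $(s,a)\in F$, since otherwise $V^*_{M_0}(s)=1$. So the pair is unchanged, and $0=D(s)\ge\gamma\,\mathbb E[D(s')\mid s,a]$. Thus optimal actions never leave $\{D=0\}$. If this set were nonempty it would contain a home, which we have just excluded.

Fix such an $\eta\in(0,1)$. Put $M':=M_\eta$, and let $K'_T$ count plays of $M'$-mistakes.

*Few mistakes in $M$ force many in $M'$.* Let $Y_2$ be the set of pairs in $\mathrm{core}(Z^*)$ that are optimal in $M'$. These pairs are optimal and identical in the two MDPs, so they satisfy $D(s)=\gamma\,\mathbb E[D(s')\mid s,a]$. This is impossible at a state maximizing $D$ over an end component. Hence $\mathrm{core}(Y_2)=\emptyset$. Lemma 11, applied to $Y_2$ and then to $Z^*$, gives almost surely in $M$
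$$T=O(1+K_T+K'_T).\tag{4}$$

*Change of measure.* Define
$$\mathcal E_T:=\Big\{K_T\le L\ln T,\quad N_T(F^c)\le\frac{\ln T}{4\ln(1/\eta)},\quad K'_T\ge T^{0.9}\Big\}.$$
Then
$$\begin{aligned}
\mathrm P^\pi_M(K_T\le L\ln T)&\overset{(a)}\le\mathrm P^\pi_M(\mathcal E_T)+o(1)\\
&\overset{(b)}\le\sqrt T\,\mathrm P^\pi_{M'}(\mathcal E_T)+o(1)\\
&\overset{(c)}\le O\big(T^{-0.4}\,\mathrm{Reg}_T(M')\big)+o(1)\ \longrightarrow\ 0.
\end{aligned}$$
Step (a) holds because, by (4) and Lemma 12, the first condition of $\mathcal E_T$ almost surely implies the other two for large $T$. Step (b) holds because the likelihood ratio on $\mathcal E_T$ is at most $(1-\lambda)^{-K_T}\eta^{-N_T(F^c)}\le\sqrt T$. Step (c) is Markov's inequality together with (1).

Since $L$ was arbitrary, $K_T/\ln T\to\infty$ in probability. The gaps of mistakes are bounded away from 0, so (1) completes the proof. ∎

## 6 Conclusion

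Some of the inefficiency that Cohen et al. noticed in Inq belongs to every strongly asymptotically optimal agent. Such an agent cannot keep buying information that requires ever longer runs of bad actions, and this can raise its regret to nearly $\sqrt T$. It never needs more than order $\sqrt T$, because it only has to hesitate before expensive actions. In finite MDPs, the price is an unbounded but arbitrarily slowly growing factor, and it is paid exactly when no home is secure.

Two questions remain. We have treated only geometric discounting, and the price may differ for agents whose horizons grow. We have also not found the best constant in front of $\log T$ when a secure home exists.

## References

- A. Al Marjani, A. Garivier and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.
- D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 1962.
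- V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.
- V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
- M. K. Cohen, E. Catt and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.
- M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoret. Comput. Sci.* 382, 2007.
- Y. Kim and J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.
- P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27, 1982.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
- T. Lattimore and M. Hutter. Asymptotically optimal agents. *ALT*, 2011.
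- T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- J. Leike, T. Lattimore, L. Orseau and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016.
- J. Liu, Y. Li, R. Wang and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.
- K. Yang, L. F. Yang and S. S. Du. Q-learning with logarithmic regret. *AISTATS*, 2021.

## Appendix A: Symbols

| Symbol | Meaning |
|---|---|
| $\Delta^\nu_t,\ \bar g^\nu_t$ | shortfall in value; expected gap of the next action |
| $\delta_{i,t}$ | one-step distance between $\nu_i$ and $\xi$ |
| $c_{i,t},\ x_{i,t},\ \kappa_{i,t}$ | counter, promise and cost of index $i$ |
| $U_t,\ \theta_t,\ H_T$ | largest promise; hesitation threshold; number of hesitations |
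| $Z^*,\ F$ | optimal pairs; affordable pairs |
| $N_T(Y),\ K_T$ | plays of pairs in $Y$; number of mistakes |

## Appendix B: Proofs of Lemmas

*Proof of Lemma 5.* Abbreviate $h=h_{<t}$, $a=a_{i,t}$, $c=c_{i,t}$ and $\delta=\delta_i(h,a)$. Since $a$ is $\nu_i$-optimal,
$$\begin{aligned}
V^*_{\nu_i}(h)-V^*_\xi(h)+\kappa_{i,t}&=Q^*_{\nu_i}(h,a)-Q^*_\xi(h,a)\\
&\overset{(a)}\le\delta+\gamma\,\mathbb E_\xi\big[(V^*_{\nu_i}-V^*_\xi)(h_{<t+1})\mid ha\big]\\
&\overset{(b)}\le\delta+\gamma\,\mathbb E_\xi[x_{i,t+1}\mid ha]+\gamma(c+\delta^2)^3/\sqrt t\\
&\overset{(c)}\le8\delta+\gamma\,\mathbb E_\xi[x_{i,t+1}\mid ha]+\gamma c^3/\sqrt t.
\end{aligned}$$
Step (a) replaces $\nu_i$ by $\xi$ in the expectation of a $[0,1]$-valued function. Step (b) is Definition 1. Step (c) uses $(c+\delta^2)^3\le c^3(1+7\delta)$ and $c^3<\sqrt t$. Now subtract $c^3/\sqrt t$. ∎

*Proof of Lemma 6.* We derive one inequality and apply it twice.

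Let $X_t\in[0,1]$ and $y_t\in[X_t,2]$ be functions of $h_{<t}$, and let $d_t(a)\in[0,1]$ be a function of $h_{<t}a$. Let $\tau$ be a stopping time, with $\{t<\tau\}$ determined by $h_{<t}$. Suppose that whenever $t<\tau$ and $y_t>0$, some action $a$ of probability at least $p$ satisfies
$$y_t\le\gamma\,\mathbb E_\xi[X_{t+1}\mid h_{<t}a]+8d_t(a).$$

Put $\Lambda:=8/(1-\sqrt\gamma)$, and let $q\ge2$ be the least integer with $\gamma^{q/2}\le p/2$. The right side above is a convex combination of $\sqrt\gamma\,\mathbb E_\xi[X_{t+1}\mid h_{<t}a]$ and $\Lambda d_t(a)$. Jensen's inequality gives
$$y_t^q\le\tfrac p2\,\mathbb E_\xi[X_{t+1}^q\mid h_{<t}a]+\Lambda^qd_t(a)^2.$$
Multiply by the probability of $a$, and add the nonnegative terms for the other actions:
$$p\,y_t^q\le\mathbb E_\xi\big[\tfrac p2X_{t+1}^q+\Lambda^qd_t(a_t)^2\mid h_{<t}\big].$$
Sum over $t<\min\{\tau,n\}$, use $\sum X_{t+1}^q\le1+\sum y_t^q$, and let $n\to\infty$. This yields
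$$\mathbb E_\xi\sum_{t<\tau}y_t^q\le1+\frac{2\Lambda^q}p\,\mathbb E_\xi\sum_{t<\tau}d_t(a_t)^2.\tag{5}$$

For the first claim, fix $i$ and an integer $N\ge i$. Take
$$X_t=x_{i,t},\qquad y_t=(x_{i,t}+\kappa_{i,t})\mathbf 1[x_{i,t}>0],\qquad d_t=\delta_i(h_{<t},\cdot),$$
and let $\tau$ be the first time that $c_{i,t}>N$. Lemma 5 supplies the hypothesis with $p=(1-\gamma)/(4N^3)$. Since $\sum_{t<\tau}\delta_{i,t}^2\le N$, the right side of (5) is finite. So $y_t\to0$ almost surely on $\{\sup_tc_{i,t}\le N\}$. Take the union over $N$.

For the second claim, take $X_t=U_t$, $\tau=T+1$ and $p=\theta_T$. When there is a leader, let $y_t=U_t+\kappa_{j_t,t}$ and $d_t=\delta_{j_t}(h_{<t},\cdot)$. Otherwise let both be 0. Lemma 5 again supplies the hypothesis.

Fewer than $T^{1/6}$ indices lead by time $T$. Each contributes at most $T^{1/6}$ to $\sum_{t\le T}d_t(a_t)^2$, because its counter is below $T^{1/6}$ whenever it leads. At a hesitation, $y_t>\theta_T$. So (5) gives
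$$\mathbb E_\xi H_T\le\theta_T^{-q}\big(1+2\Lambda^qT^{1/3}/\theta_T\big).$$
Since $q=O(\log\log T)$, this is at most $T^{1/3}\exp(O((\log\log T)^2))$. ∎

*Proof of Lemma 7.* For $u>0$ we have $8\delta-u\le16\delta^2/u$. Apply this to the last two terms in Lemma 5, multiply by $\rho_{i,t}$, and sum over active $i$. Since $\bar g^\xi_t=\sum_i\rho_{i,t}\kappa_{i,t}$, we obtain
$$\bar g^\xi_t+\frac{1+\gamma}2U_t-\mathbf 1[\text{Hes hesitates at }t]\le\mathbb E_\xi\Big[\gamma U_{t+1}+\frac{16\sqrt t}{1-\gamma}\sum_i\frac{\delta_{i,t}^2}{c_{i,t}^3}\,\Big|\,h_{<t}\Big].$$
Because $c_{i,t+1}\le2c_{i,t}$, every history satisfies
$$\sum_i\sum_t\frac{\delta_{i,t}^2}{c_{i,t}^3}\le\sum_i8\int_i^\infty\frac{dc}{c^3}=\sum_i\frac4{i^2}<7.$$
Summing over $t\le T$ therefore gives
$$\mathbb E_\xi\sum_{t\le T}\Big(\bar g^\xi_t+\frac{1-\gamma}2U_t\Big)\le1+\mathbb E_\xi H_T+\frac{112\sqrt T}{1-\gamma}.$$
Apply Lemma 6. ∎

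*Proof of Lemma 8.* Two distributions $p,p'$ at total variation distance $\delta$ satisfy $\sum_e\sqrt{p(e)p'(e)}\le\sqrt{1-\delta^2}\le\exp(-\delta^2/2)$. Hence
$$\sqrt{\mathrm P_\xi(h_{<t})/\mathrm P_\mu(h_{<t})}\ \exp\Big(\tfrac12\sum_{k<t}\delta_{i,k}^2\Big)$$
is a $\mathrm P_\mu$-supermartingale starting at 1. Its first factor is at least $\sqrt{w(\mu)}$. Take expectations and use monotone convergence. ∎

*Proof of Lemma 11.* Almost surely, the empirical transition frequencies of every pair played infinitely often converge to their true values. Fix such a history and put $b_T:=1+N_T(Y^c)$.

If the claim fails, then $N_T(\{z\})/b_T\to\infty$ along a subsequence, for some $z\notin\mathrm{core}(Y)$. Refine the subsequence so that for every pair this ratio is either bounded or tends to infinity. Let $C$ be the set of pairs of the second kind. Then $z\in C\subseteq Y$.

Take $(s,a)\in C$ and a possible successor $s'$. Let $X$ be the set of states reachable from $s'$ using pairs of $C$, including $s'$ itself. Every exit from $X$ uses a pair outside $C$. So there are $O(b_T)$ exits, and hence $O(b_T)$ entries. But the transition from $s$ to $s'$ occurs $\omega(b_T)$ times. Therefore $s\in X$.

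Every transition of $C$ thus stays inside a strongly connected component of the graph of $C$. So $C$ is a union of end components, and $z\in\mathrm{core}(Y)$, a contradiction. ∎

*Proof of Lemma 12.* Lemma 11 with $Y=Z^*$ shows that non-resting states are visited $O(1+K_T)$ times. By (2), the conditional probability of a mistake tends to 0. So the sum of these probabilities over visits to non-resting states is $o(K_T)+O(1)$.

By Lévy's extension of the Borel–Cantelli lemma, the number of events in an adapted sequence that occur by time $T$ is almost surely $O(1+\Sigma_T)$, where $\Sigma_T$ is the sum of their conditional probabilities. The mistakes at non-resting states are exactly the pairs in $Y_1^c$. Hence $N_T(Y_1^c)=o(K_T)+O(1)$. Apply Lemma 11 with $Y=Y_1$. ∎

## Appendix C: An Agent for Markov Decision Processes

This appendix proves part 2 of Theorem 10. The agent makes a rough estimate, checks it, and falls back on broad exploration if the check fails. Lattimore and Szepesvári [2017] use this scheme for linear bandits.

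We need one standard estimate. Moving each pair's distribution by at most $\delta$ in total variation moves $Q^*$ by at most $\delta/(1-\gamma)$. Suppose that some pairs of an MDP are each replaced by the empirical distribution of $n$ independent samples. Hoeffding's inequality then gives
$$\mathrm P(\text{some gap changes by more than }u)\le c_0^{-1}e^{-c_0nu^2},\tag{6}$$
where $c_0>0$ depends only on $S:=|\mathcal O|$, $|\mathcal A|$ and $\gamma$.

Epoch $k$ has length $2^\ell$, where $\ell=2^k$. If it begins at time $t_k$, put
$$\phi:=\min\{\ell^{1/4},\sqrt{f(t_k)}\},\qquad\varepsilon:=\phi^{-1/S}.$$
As $k$ grows, $\phi\to\infty$ and $\varepsilon\to0$. The agent has two ways to explore.

- To *wander*, it plays a uniformly random action with probability $\varepsilon$. Otherwise it plays greedily for the latest completed survey, or arbitrarily if there is none.
- To *tour* a maximal end component $C\subseteq F$, it plays a uniformly random $C$-action at non-resting states. At resting states it does so with probability $\varepsilon$, which we call a *draw*, and otherwise plays a uniformly random action of $\mathrm{core}(Z^*)$.

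Each step below uses fresh samples and keeps the first ones it needs from each pair. Sample sizes are rounded up. The end of the epoch interrupts any step.

> **Algorithm 2: one epoch**
> 1. **Survey.** Wander until each pair has $\sqrt\ell$ samples. Treat a pair as optimal if its empirical gap is at most $\ell^{-1/8}$. From this classification and the empirical MDP, compute $F$, the homes and their margins. Let $B$ be a home of largest estimated margin $\hat m$. If $\hat m\le\ell^{-1/8}$, go to step 4.
> 2. **Audit.** Wander to each maximal end component of $F$, and tour it until each of its pairs has $n:=16\ell/(c_0\hat m^2)$ samples. Keeping $F$ and the classification fixed, re-estimate the margin of $B$. If it is below $\hat m/2$, go to step 4.
> 3. **Settle.** Wander to $B$. Play uniformly among the actions classified as optimal until each such pair at $B$ has $\phi\ell$ samples. Finish the epoch with an optimal policy of the empirical MDP restricted to these pairs.
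> 4. **Fallback.** Wander until each pair has $\phi\ell$ samples. Finish the epoch with an optimal policy of this empirical MDP.
>
> Also go to step 4 if the exploration in steps 2 and 3 meets a transition unseen in the survey, or lasts more than $\ell^3$ timesteps.

Fix the true $M\in\mathcal C$ and a sufficiently large $k$.

*Wandering.* From any state, any given pair is played within $S$ steps with probability $\Omega(\varepsilon^S)$. So each required sample or arrival takes expected time $O(\phi)$. The survey takes expected time $O(\phi\sqrt\ell)$, and the fallback exploration takes $O(\phi^2\ell)$.

*Good surveys.* Call a survey *good* if it sees every possible transition and estimates all gaps of both $M$ and the true $M[F]$ to within $\ell^{-1/8}$. By (6), a bad survey has probability $o(\ell^{-3})$. A good survey identifies $Z^*$, $F$ and the homes correctly. It leads to step 2 exactly when $M$ has a secure home, and then $n=O(\ell)$.

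*Touring after a good survey.* Let $C'$ be a maximal end component of $Z^*$ that shares a state with $C$. Their union is an end component, so $C'\subseteq C$. Until a draw occurs, the agent follows a fixed irreducible chain on the states of $C'$. Hence, for any given $C$-pair at a state of $C'$, there is probability $\Omega(1)$ that the first draw occurs within $1/\varepsilon$ steps and selects that pair. At a non-resting state, any given $C$-action is selected at once with probability $\Omega(1)$.

Following a shortest path in $C$, the agent therefore plays any given pair of $C$ within $S/\varepsilon$ steps with probability $\Omega(1)$. So each required sample takes expected time $O(1/\varepsilon)$. All $C$-actions at non-resting states are optimal, so mistakes occur only at draws. Each required sample thus costs $O(1)$ mistakes in expectation.

*The final policy, after any survey.* We claim that the probability of finishing the epoch with a policy that can make a mistake is $O(e^{-\ell})$. For step 4 this follows from (6) and $\phi\to\infty$.

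For step 3, condition on the survey, and let $\hat F$ be the possibly incorrect set that it produced. Except with probability $O(e^{-\ell})$, reaching the end of the exploration in step 3 implies three facts.

- The audit erred by at most $\hat m/4$, by (6). So every optimal action of $M[\hat F]$ at $B$ was classified as optimal.
- The actions so classified cannot leave $B$. Otherwise their $\phi\ell$ samples would have revealed an exit.
- The final policy is optimal in $M$ restricted to these pairs. This follows from (6), since there are finitely many possible restrictions.

These pairs lie in $\hat F$. By the first two facts, the restricted optimal value equals $V^*_{M[\hat F]}$ on $B$. It is also at most $V^*_M$, and $V^*_M\le V^*_{M[\hat F]}$. So all three values agree on $B$, and the third fact proves the claim. Final policies therefore contribute $O(2^\ell e^{-\ell})=O(1)$ expected mistakes per epoch.

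*Regret.* The survey costs $O(\phi\sqrt\ell)=o(\ell)$ expected mistakes. Exploration after bad surveys contributes $o(\ell^{-3})\cdot O(\ell^3)$. After a good survey there are two cases.

- If there is no secure home, the fallback costs $O(\phi^2\ell)$.
- If there is one, exploration in steps 2 and 3 costs $O(\ell+\phi)$ mistakes and has expected duration $O(\phi\ell)$. It runs out of time with probability $O(\phi/\ell^2)$, and the audit rejects with probability $O(e^{-\ell})$. The fallback therefore adds $O(\phi^3/\ell)=O(1)$.

So epoch $k$ costs $O(2^k)$ expected mistakes when there is a secure home, and $O(f(t_k)2^k)$ in every case. If $T$ lies in epoch $k\ge2$, then $\sum_{j\le k}2^j=O(\log T)$. Both regret bounds follow from (1).

*Convergence.* The probabilities of an unfinished survey, a bad survey and a faulty final policy are all summable over epochs. By Borel–Cantelli, almost surely none of these occurs after some epoch. From then on, the probability of a mistake at each step is at most the current $\varepsilon$, which tends to 0. By (2), the policy is strongly asymptotically optimal in $M$. ∎

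If convergence is not required, let $F$ contain all pairs and explore uniformly at random. Every home then has positive margin, and the same argument gives regret $O(\log T)$ throughout $\mathcal C$. The extra regret in part 1 of Theorem 10 is therefore due entirely to strong asymptotic optimality.
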